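# The Price of Locality in Graph-Aware Diffusion: Sharp Stiffness Bounds on Mesh-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-aware diffusion generates graph signals by reversing a linear SDE whose stationary law is a Gaussian Markov random field. Mode-Adaptive SNR Scheduling (MASS) lowers the stiffness of the reverse SDE to $O(\log\kappa)$, where $\kappa$ is the condition number of the shifted Laplacian, but its rate operator is dense. We determine how much of this gain survives when the rate operator couples only nodes within $K$ hops. We fix the prior, the horizon and the endpoint tolerances. We take the worst case either over denoisers with a bounded attenuated Jacobian or over exact denoisers of stationary Gaussian data dominated by the prior. On every graph with volume doubling and a Poincaré inequality, and for $2\le K\le \mathrm{diam}/30$, the optimal stiffness is $\Theta(\kappa/K^2+\log\kappa)$ among reversible linear processes and $\Theta(\sqrt\kappa/K+\log\kappa)$ among all linear processes. The lower bounds cover time-varying operators that need not be graph filters. The square-root rate needs no auxiliary variables. When stiffness is measured in the norm of the prior, the same upper bounds hold on every connected weighted graph.

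## 1 Introduction

Diffusion models for graph signals can use the graph in the forward process as well as in the denoiser. Graph-aware diffusion (GAD) [1], [2] does so through a noisy heat equation, which converges to a Gaussian Markov random field (GMRF). This prior has variances on many scales, and their ratio $\kappa$ affects how hard the reverse SDE is to integrate.

K B, Rozada, Marques, Isufi and Rad [1] quantify this effect by the reverse-time stiffness, the largest norm of the Jacobian of the reverse drift. Under their assumptions, one diffusion rate for all frequencies gives stiffness $\Omega(\kappa)$, whereas their schedule MASS gives $O(\log\kappa)$. MASS replaces the scalar rate by a dense operator computed from the eigenvectors of the Laplacian. For large graphs, they suggest polynomial approximations as a next step.

We ask how well any local rate operator can do, polynomial or not. On mesh-like graphs, the answer depends on whether the operator is symmetric. Among symmetric operators, polynomial filters are optimal, and $K$ hops gain a factor $K^2$. An antisymmetric part turns the remaining ratio $\kappa/K^2$ into its square root, and no local rate operator does better.

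All results concern linear forward processes with a fixed GMRF prior, and the worst-case stiffness of Section 3. We make three contributions.

- **C1. Lower bounds** (Section 4). On graphs with volume doubling and a Poincaré inequality, and for $2\le K\le\mathrm{diam}/30$, every $K$-hop process has stiffness $\Omega(\sqrt\kappa/K+\log\kappa)$. Every reversible one has stiffness $\Omega(\kappa/K^2+\log\kappa)$. On such graphs, a polynomial filter therefore needs degree $\Omega(\min\{\sqrt{\kappa/\log\kappa},\mathrm{diam}\})$ to match MASS.
- **C2. Matching constructions** (Section 5). On the same graphs, both bounds are attained up to constants, in the Euclidean norm used in [1].
- **C3. Arbitrary weighted graphs** (Section 5). In the norm of the prior, both upper bounds hold on every connected graph. In the Euclidean norm, a two-hop process built from a cut and a matching has stiffness $O(\sqrt{\kappa\, d_{\max}/d_{\min}})$, where $d_{\max}$ and $d_{\min}$ are the extreme weighted degrees.

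## 2 Context and Background

### 2.1 Related Work

Frequency-dependent rates for graph signals also appear in [3] and [4]. The latter mentions Chebyshev approximation as a route to larger graphs. For scalar interpolation schedules and Gaussian targets, logarithmic Lipschitz bounds are obtained in [5], and their optimality is discussed in [6]. Our logarithmic lower bound is an elementary statement of the same kind. The new part is the dependence on $K$, which Table 1 summarizes.

**Table 1.** Stiffness by class of rate operator. The first two rows hold under the assumptions of [1]. The last two hold under those of Corollary 1.

| Rate operator | Stiffness | Source |
|---|---|---|
| Scalar | $\Omega(\kappa)$ | [1, Prop. 5] |
| Dense spectral filter (MASS) | $O(\log\kappa)$ | [1, Thm. 2] |
| Best symmetric $K$-hop operator | $\Theta(\kappa/K^2+\log\kappa)$ | this paper |
| Best $K$-hop operator | $\Theta(\sqrt\kappa/K+\log\kappa)$ | this paper |

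The factor $K^2$ is classical for polynomial preconditioners [7], and our reversible construction is of that type. Our lower bounds must also handle operators that do not commute with the Laplacian. They use localization of operator norms, in the spirit of [8].

Antisymmetric drifts are known to accelerate Gaussian diffusions [9]–[11] and have been used in generative models [12]. These works place no locality constraint on the drift. Local square-root acceleration is known with extra memory or momentum variables [13], [14]. Eberle and Lörler [14] also show that lifting gains at most a square root, and Lemma 1 uses a time-dependent form of their singular-value argument.

The closest precedent for our non-reversible process is overrelaxation for lattice free fields [15], [16]. Its Langevin form couples each frequency $p$ antisymmetrically to the frequency $p+(\pi,\ldots,\pi)$ [17]. We borrow the idea that high frequencies can serve as momenta for low ones, and realize it without lattice symmetry. Our analysis uses a hypocoercive Lyapunov function [18] and, on meshes, smoothed aggregation [19].

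### 2.2 Preliminaries

**Graphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected and undirected, with $n\ge2$ nodes, edge weights $A_{ij}>0$, weighted degrees $d_i$ and Laplacian $L$. Distances count hops, and $\mathcal B(i,r)$ is the set of nodes within distance $r$ of $i$. A matrix is *$r$-local* if its $(i,j)$ entry vanishes whenever $i$ and $j$ are more than $r$ hops apart. A polynomial of degree $r$ in $L$ is $r$-local.

**Normalization.** The prior of GAD is $\mathcal N(0,\sigma^2(L+\gamma I)^{-1})$, with shift $\gamma>0$. We rescale the weights, the shift, the signal and the rate, which leaves all drift Jacobians unchanged, so that
$$
\sigma=1,\qquad Q=L+\gamma I,\qquad \|Q\|_2=1,\qquad \gamma=1/\kappa .
$$
We assume $\kappa\ge2$. The constant unit vector $v_0$ satisfies $Qv_0=\gamma v_0$.

**Norms.** We use the Euclidean norm $\|x\|_2$, the *prior norm* $\|x\|_Q=(x^\top Qx)^{1/2}$, and the operator norms they induce. The two operator norms agree on matrices that commute with $L$.

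## 3 Local Graph-Aware Diffusion

### 3.1 Forward and Reverse Processes

By the Lyapunov equation, every linear SDE with additive noise that preserves the prior can be written as
$$
dx_t=-M_tQx_t\,dt+\sqrt2\,C_t^{1/2}dw_t,\qquad C_t=\tfrac12(M_t+M_t^\top)\succeq0 . \tag{1}
$$
We take the *rate operator* $M_t$ bounded and piecewise continuous. The process is *reversible* if every $M_t$ is symmetric, and *$K$-hop* if every $M_t$ is $K$-local. Shared rates, MASS and polynomial filters all give reversible processes.

The transition law is $x_t\mid x_0\sim\mathcal N(H_tx_0,\Sigma_t)$, where
$$
\dot H_t=-M_tQH_t,\qquad H_0=I,\qquad \Sigma_t=Q^{-1}-H_tQ^{-1}H_t^\top . \tag{2}
$$
A denoiser $f$ gives the plug-in score $-\Sigma_t^{-1}(x-H_tf(x,t))$. The drift of the reverse SDE [20] then has the Jacobian
$$
Z_t=-M_tQ+2C_t\Sigma_t^{-1}\bigl(I-H_t\nabla_xf\bigr). \tag{3}
$$

**Definition 1 (Admissible process).** Fix $\delta\in(0,1/5]$. A process with sampling interval $[t_0,T]$ is *admissible* if $T-t_0=1$ and
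$$
0\prec\Sigma_{t_0}\preceq\delta I,\qquad \Sigma_T\succeq(1-\delta)Q^{-1}. \tag{4}
$$

For spectral filters, the condition at $T$ is the $\delta$-completeness of [1]. The condition at $t_0$ asks for little residual noise at every frequency. It implies the start condition $\Sigma_{t_0}\preceq\delta Q^{-1}$ of [1], and only the logarithmic term of our lower bounds needs the stronger form. MASS for a flat spectrum has $\Sigma_t=(Q+r_tI)^{-1}$. It is admissible when the target SNR $r_t$ runs from $1/\delta$ to $\delta/\kappa$.

### 3.2 Worst-Case Stiffness

We consider two classes of denoisers.

- The *bounded class* contains all differentiable $f$ with $\|H_t\nabla_xf\|\le1$. In the Euclidean norm, this is the bounded attenuated Jacobian condition of [1, Assumption 3] with constant $1$.
- The *Gaussian class* contains the exact denoisers of data $\mathcal N(0,P)$ with $PL=LP$ and $0\preceq P\preceq Q^{-1}$. These are also the optimal linear denoisers for any centered data with covariance $P$.

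In the Gaussian class, (3) becomes
$$
Z_t=-M_tQ+2C_tR_t^{-1},\qquad R_t=H_tPH_t^\top+\Sigma_t,\qquad \Sigma_t\preceq R_t\preceq Q^{-1}. \tag{5}
$$

**Definition 2 (Worst-case stiffness).** Given one of the two norms and one of the two classes, the stiffness of a process is
$$
S=\sup_f\ \sup_{t\in[t_0,T]}\ \sup_x\ \|Z_t\| . \tag{6}
$$

Every result below holds for each class separately, and for both norms unless one is named. The constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $\delta$, and on $\alpha$ when Assumption 1 below is in force.

## 4 Stiffness Lower Bounds

We begin with two bounds that hold on every graph and then specialize to meshes. Appendix A contains the proofs.

**Proposition 1 (Logarithmic floor).** *Every admissible process, local or not, satisfies $S\ge\frac12\log\bigl((1-\delta)\kappa/\delta\bigr)$.*

Thus, with the prior and the endpoints (4) fixed, the order $\log\kappa$ of MASS cannot be improved.

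To account for locality, let $\kappa_r$ be the infimum of the numbers $k$ for which some symmetric $r$-local matrix $B$ satisfies $k^{-1}Q^{-1}\preceq B\preceq Q^{-1}$. This is the best condition number achievable by an $r$-local preconditioner.

**Proposition 2 (Reduction to preconditioning).** *Every admissible reversible $K$-hop process satisfies $S\ge\kappa_K/2$. In the prior norm, every admissible $K$-hop process satisfies $S\ge\sqrt{\kappa_{2K+1}}/2$.*

An explicit bound requires some geometry, since on a complete graph every operator is one-hop. We use the standard conditions of heat-kernel analysis on graphs [21].

**Assumption 1 (Mesh-like graph).** There is a constant $\alpha$ such that, for all nodes $i$, all $r\ge1$ and all signals $x$,
$$
|\mathcal B(i,2r)|\le\alpha|\mathcal B(i,r)|,\qquad
\min_{c}\sum_{j\in\mathcal B(i,r)}(x_j-c)^2\le\alpha r^2\!\!\sum_{\{j,l\}\subset\mathcal B(i,2r)}\!\!A_{jl}(x_j-x_l)^2 . \tag{7}
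$$

Cycles, grids and tori of fixed dimension, with comparable edge weights, satisfy (7) with $\alpha$ independent of their size and of $\kappa$.

**Theorem 1 (Price of locality).** *Let Assumption 1 hold and let $2\le K\le\mathrm{diam}(\mathcal G)/30$. Then every admissible $K$-hop process satisfies*
$$
S=\Omega\bigl(\sqrt\kappa/K+\log\kappa\bigr).
$$
*If the process is reversible, then*
$$
S=\Omega\bigl(\kappa/K^2+\log\kappa\bigr).
$$
*In the reversible case, the bound $\Omega(\kappa/K^2)$ also holds for each single denoiser in the Gaussian class.*

By the last statement, tuning a reversible process to a known power spectrum in this class does not avoid the bound. The theorem places no locality constraint on the denoiser.

## 5 Optimal Local Forward Processes

We now construct processes that attain both bounds. Appendix B contains the proofs.

### 5.1 Polynomial Rate Operators

With $T_j$ the Chebyshev polynomial of degree $j$, define
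$$
\phi_j(\lambda)=\frac{1-T_j(1-2\lambda)}{2j^2\lambda},\qquad h_m=\sum_{j=1}^m\phi_j . \tag{8}
$$
The polynomial $h_m$ has degree $m-1$ and is comparable to $\min\{m,\lambda^{-1/2}\}$ on $(0,1]$. One fixed filter with a scalar schedule suffices.

**Theorem 2 (Reversible construction).** *On every connected weighted graph and for every $K\ge1$, some admissible $K$-hop process of the form $M_t=c_t\,h_m(Q)^2$ satisfies $S=O(\kappa/K^2+\log\kappa)$.*

### 5.2 Non-Reversible Rate Operators

We extract from the signal a vector of *positions* $Xx$, which are local values or averages, and a vector of *momenta* $Yx$, which are local differences. Matrices $E$ and $W$ map them back to signals. We require
$$
XE=YW=I,\qquad XW=YE=0,\qquad\text{and set}\quad J=WE^\top-EW^\top . \tag{9}
$$
The antisymmetric operator $J$ makes positions and momenta oscillate. Low-frequency energy then passes repeatedly through higher frequencies, where weak local damping removes it. A polynomial phase comes first, so that the score term in (3) is bounded during the oscillation.

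**Theorem 3 (Non-reversible construction).** *Let $\mathcal G$ be a connected weighted graph and let $K\ge2$. Each of the following bounds is achieved by an admissible $K$-hop process.*

*(a) In the prior norm, $S=O(\sqrt\kappa/K+\log\kappa)$.*

*(b) In the Euclidean norm, already for $K=2$, $S=O(\sqrt{\kappa\,d_{\max}/d_{\min}})$.*

*(c) In the Euclidean norm, if Assumption 1 holds and $K\le\mathrm{diam}(\mathcal G)/30$, $S=O(\sqrt\kappa/K+\log\kappa)$.*

Theorems 1–3 together give the trade-off.

**Corollary 1 (Optimal stiffness).** *Let Assumption 1 hold and let $2\le K\le\mathrm{diam}(\mathcal G)/30$. Over admissible $K$-hop processes,*
$$
\inf_{\text{reversible}}S=\Theta\Bigl(\frac{\kappa}{K^2}+\log\kappa\Bigr),\qquad
\inf_{\text{all}}S=\Theta\Bigl(\frac{\sqrt\kappa}{K}+\log\kappa\Bigr).
$$

### 5.3 Algorithm and Complexity

Algorithm 1 builds the operator used in parts (a) and (b). Write $\Delta_i=d_i+\gamma$, $\Delta=\mathrm{diag}(\Delta_i)$, and $e_i$ for the coordinate vectors.

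**Algorithm 1: Two-hop coupling.**

1. Start from any cut. While some node $i$ has crossing weight below $d_i/3$, move it to the other side.
2. In the bipartite graph of crossing edges, find a maximum matching and a minimum vertex cover $\mathcal U$. Let $\pi(z)$ be the partner of $z\in\mathcal U$ in the matching.
3. Define $\Pi$ by $(\Pi x)_z=x_z$ for $z\in\mathcal U$, and for $i\notin\mathcal U$ by
$$
(\Pi x)_i=\frac1{\omega_i}\sum_{z\in\mathcal U}A_{iz}x_z,\qquad \omega_i=\gamma+\sum_{z\in\mathcal U}A_{iz}.
$$
4. For $z\in\mathcal U$, set $Ee_z=\Delta_z^{-1/2}\,\Pi e_z$ and $We_z=\Delta_{\pi(z)}^{-1/2}\,e_{\pi(z)}$.
5. Return $J=WE^\top-EW^\top$.

Each move in step 1 increases the cut weight by at least $d_{\min}/3$, so there are $O(n\,d_{\max}/d_{\min})$ moves. No eigenvectors are computed, and applying $J$ costs $O(|\mathcal E|)$ operations.

The product $KS$ is a proxy for the total number of communication hops. Under the assumptions of Corollary 1, it is always $\Omega(\sqrt\kappa)$, and the two-hop process attains this order.

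## 6 Conclusion

On mesh-like graphs of diameter at least $30K$, we have determined the optimal worst-case stiffness of $K$-hop graph-aware diffusion for $K\ge2$, up to constants. Polynomial filters are optimal among reversible processes, but at fixed degree their stiffness remains linear in $\kappa$. Non-reversible processes gain a square root and no more.

These results have limits. The constants are not optimized, and we report no experiments. Stiffness is a proxy for sampling cost, and our non-reversible drifts are weakly damped, so explicit Euler steps need not realize the gain. Only the rate operator is local: $H_t$ and $\Sigma_t$ are generally dense. Finally, the optimal Euclidean stiffness of non-reversible processes remains open on graphs that are not mesh-like.

## Appendix A: Proofs for the Stiffness Lower Bounds

We write $\tilde M=Q^{1/2}MQ^{1/2}$, and likewise for $C$, $N$, $\Sigma$ and $R$. We also write $\tilde H=Q^{1/2}HQ^{-1/2}$. Then $\|MQ\|_Q=\|\tilde M\|_2$ and
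$$
\tfrac{d}{dt}\tilde H_t=-\tilde M_t\tilde H_t,\qquad \tilde\Sigma_t=I-\tilde H_t\tilde H_t^\top . \tag{10}
$$
Since $\tilde C_t\succeq0$, the propagator $U(t,s)$ of $\dot y=-\tilde M_ty$ is a Euclidean contraction for $t\ge s$. In particular, $\|\tilde H_t\|_2$ is nonincreasing, and $\Sigma_t\succ0$ for all $t\ge t_0$.

We use two observations. First, the denoiser $f(x,t)=H_t^{-1}x$ lies in the bounded class and gives $Z_t=-M_tQ$. In the Gaussian class, $P=Q^{-1}$ gives $R_t=Q^{-1}$ and $Z_t=M_t^\top Q$. Setting $N_t=M_t$ for the first class and $N_t=M_t^\top$ for the second, we have
$$
\|N_tQ\|\le S\qquad\text{for all }t\in[t_0,T]. \tag{11}
$$
Second, for symmetric $B\succeq0$, the matrix $BQ$ is similar to $Q^{1/2}BQ^{1/2}$. With $\rho$ the spectral radius, this gives, in either norm,
$$
B\preceq\rho(BQ)\,Q^{-1}\preceq\|BQ\|\,Q^{-1}. \tag{12}
$$
Integrals in this appendix run over $[t_0,T]$. The auxiliary lemmas are proved in Appendix C.

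**Proof of Proposition 1.** The zero denoiser belongs to both classes, so $Z_t^0=-M_tQ+2C_t\Sigma_t^{-1}$ has norm at most $S$. From (2),
$$
\dot\Sigma_t=-M_tQ\Sigma_t-\Sigma_tQM_t^\top+2C_t=Z^0_t\Sigma_t+\Sigma_t(Z^0_t)^\top-2C_t .
$$
Let $\Psi$ be the propagator of $\dot y=Z^0_ty$ from $t_0$ to $T$, so that $\|\Psi\|\le e^S$. Variation of constants and $C_t\succeq0$ give $\Sigma_T\preceq\Psi\Sigma_{t_0}\Psi^\top$. By (4),
$$
(1-\delta)Q^{-1}\preceq\delta\,\Psi\Psi^\top .
$$
In the Euclidean case, taking norms yields $(1-\delta)\kappa\le\delta e^{2S}$.

In the prior norm, put $\tilde\Psi=Q^{1/2}\Psi Q^{-1/2}$, so that $(1-\delta)I\preceq\delta\,\tilde\Psi Q\tilde\Psi^\top$. Test this on $\tilde\Psi^{-\top}v_0$, whose Euclidean norm is at least $e^{-S}$. We obtain $(1-\delta)e^{-2S}\le\delta/\kappa$. ∎

**Lemma 1 (Speed limit).** *For an admissible process and $\|v\|_2=1$,*
$$
\int\|\tilde M_tv\|_2\,dt\ge\tfrac12,\qquad \int\|\tilde M_t^\top v\|_2\,dt\ge\tfrac12 .
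$$
*If the process is reversible, then also $\int v^\top\tilde M_tv\,dt\ge\frac12$.*

**Proof of Proposition 2.** In the reversible case, (11) and (12) give $M_t\preceq SQ^{-1}$. By Lemma 1, the $K$-local matrix $B=S^{-1}\int M_t\,dt$ satisfies $(2S)^{-1}Q^{-1}\preceq B\preceq Q^{-1}$. Hence $\kappa_K\le2S$.

In the prior norm, (11) reads $\|\tilde N_t\|_2\le S$, that is, $N_tQN_t^\top\preceq S^2Q^{-1}$. The matrix $B=S^{-2}\int N_tQN_t^\top dt$ is $(2K+1)$-local and satisfies $B\preceq Q^{-1}$. For a unit vector $v$, Cauchy–Schwarz and Lemma 1 give
$$
v^\top Q^{1/2}BQ^{1/2}v=S^{-2}\int\|\tilde N_t^\top v\|_2^2\,dt\ge\frac1{4S^2}.
$$
Hence $\kappa_{2K+1}\le4S^2$. ∎

**Lemma 2 (Local operators on meshes).** *Let Assumption 1 hold and let $r\ge1$ be an integer.*

*(i) If $G$ is $r$-local and $G\mathbf 1=0$, then $\|Gx\|_2\lesssim r\|G\|_2\|x\|_Q$ for all $x$.*

*(ii) If $\mathrm{diam}(\mathcal G)\ge12r$, $B$ is symmetric and $r$-local, and $0\preceq B\preceq bQ^{-1}$, then $\|B\|_2\lesssim br^2$.*

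**Proof of Theorem 1.** Proposition 1 supplies the logarithmic term. Since $30K\ge12(2K+1)$, Lemma 2(ii) applies for all $r\le2K+1$.

*Reversible processes.* We have $M_t\preceq SQ^{-1}$, so $\|M_t\|_2\lesssim SK^2$. Lemma 1 at $v_0$ gives
$$
\tfrac12\le\gamma\int v_0^\top M_tv_0\,dt\lesssim SK^2/\kappa .
$$
For a single denoiser in the Gaussian class, (5) gives $Z_t=M_t(2R_t^{-1}-Q)$ with $2R_t^{-1}-Q\succeq Q$. Hence
$$
\|Z_t\|\ge\rho(Z_t)=\bigl\|M_t^{1/2}(2R_t^{-1}-Q)M_t^{1/2}\bigr\|_2\ge\rho(M_tQ).
$$
By (12), the same argument applies with $\sup_t\|Z_t\|$ in place of $S$.

*General processes.* We claim that $\|N_tQN_t^\top\|_2\lesssim S^2K^2$. In the prior norm, this follows from $N_tQN_t^\top\preceq S^2Q^{-1}$ and Lemma 2(ii).

In the Euclidean norm, the matrix $N_t^\top N_t$ is $2K$-local, and $\|N_t^\top N_tQ\|_2\le S\|N_t\|_2$ by (11). By (12) and Lemma 2(ii),
$$
\|N_t\|_2^2\lesssim K^2S\|N_t\|_2 .
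$$
Thus $\|N_t\|_2\lesssim K^2S$, and $\|N_tQN_t^\top\|_2\le S\|N_t\|_2\lesssim S^2K^2$, as claimed.

Finally, Lemma 1 at $v_0$ gives
$$
\tfrac12\le\int\|\tilde N_t^\top v_0\|_2\,dt=\int\bigl(\gamma\,v_0^\top N_tQN_t^\top v_0\bigr)^{1/2}dt\lesssim SK/\sqrt\kappa .\qquad∎
$$

## Appendix B: Proofs for the Optimal Local Forward Processes

We build each process in an internal time $s$. Suppose that the two conditions in (4) hold at times $s_0$ and $s_2$. Suppose also that $\|Z_s\|\le\ell(s)$ on $[s_0,s_2]$ for all denoisers in the class, with $\ell>0$ piecewise continuous. On this interval, change time by
$$
\frac{dt}{ds}=\frac{\ell(s)}{\int_{s_0}^{s_2}\ell}.
$$
The new interval has length one, and both $M$ and $Z$ are multiplied by $ds/dt$. The resulting process is admissible, has the same locality, and satisfies
$$
S\le\int_{s_0}^{s_2}\ell(s)\,ds . \tag{13}
$$
Throughout, $m$ is an integer with $1\le m\le\sqrt\kappa$, and
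$$
\varepsilon=m/\sqrt\kappa\le1,\qquad s_0=\delta/(2m^2).
$$

**Lemma 3 (Filter bounds).** *We have $\phi_j(0)=1$. For $\lambda\in(0,1]$, we have $h_m(\lambda)\ge1$ and*
$$
0\le\phi_j(\lambda)\le\min\Bigl\{1,\frac1{j^2\lambda}\Bigr\},\qquad
\tfrac15\min\{m,\lambda^{-1/2}\}\le h_m(\lambda)\le\min\{m,2\lambda^{-1/2}\}.
$$

**Lemma 4 (Polynomial phase).** *For the constant rate operator $M=h_m(Q)^2$,*
$$
0\prec\Sigma_{s_0}\preceq\delta I,\qquad \|Z_s\|\le20+2/s,\qquad \|\tilde H_s\|_2\le e^{-\varepsilon^2s/25}.
$$
*If $s\ge25\log m$, then also $\|Q^{1/2}\tilde H_s\|_2\le1/m$.*

**Proof of Theorem 2.** Take $m=\min\{\lfloor K/2\rfloor+1,\lfloor\sqrt\kappa\rfloor\}$, so that $h_m(Q)^2$ is $K$-local. Stop at $s_2=\frac{25}2\varepsilon^{-2}\log(1/\delta)$. Lemma 4 and (10) give the endpoint conditions, and (13) gives
$$
S\le20s_2+2\log(s_2/s_0)=O(\kappa/K^2+\log\kappa).\qquad∎
$$

**Lemma 5 (Damped oscillation).** *Let $\hat Q\succ0$, $0\prec B\preceq4\hat Q^{-1}$ and $\beta\ge1$. Let $E,W,X,Y,J$ satisfy (9). Suppose that, for all $x$,*
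$$
|\langle Xx,Yx\rangle|\le\frac\beta\varepsilon\|x\|_{\hat Q}^2,\qquad
\bigl\|B^{-1/2}(x-EXx+WYx)\bigr\|_2\le\beta\|x\|_{\hat Q}. \tag{14}
$$
*Then every solution of $\dot x=-(J+\varepsilon B)\hat Qx$ satisfies*
$$
\|x_s\|_{\hat Q}^2\le2e^{-\varepsilon s/(15\beta^2)}\|x_0\|_{\hat Q}^2 .
$$

**Proof of Theorem 3.** All three constructions run the polynomial phase until $s_1=1/\varepsilon+25\log m$. This phase contributes $O(1/\varepsilon+\log\kappa)$ to (13). Whatever rate operator is used afterwards, $\|\tilde H_s\|_2^2\le e^{-2\varepsilon/25}\le1-\varepsilon/25$ for $s\ge s_1$. Hence
$$
\tilde R_s\succeq\tilde\Sigma_s\succeq\frac{\varepsilon}{25}I\qquad\text{for }s\ge s_1 . \tag{15}
$$
The second phase uses a constant rate operator to which Lemma 5 applies with $\beta=O(1)$. It ends at
$$
s_2=s_1+15\beta^2\varepsilon^{-1}\log(2/\delta),
$$
when $\|\tilde H_{s_2}\|_2^2\le\delta$, so (4) holds. By (3) and (5), it remains to verify the hypotheses of Lemma 5 and to bound $\|MQ\|$, $\|C\Sigma_s^{-1}\|$ and $\|CR_s^{-1}\|$ on $[s_1,s_2]$.

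***Part (a).*** Take $m=\min\{\lfloor K/2\rfloor,\lfloor\sqrt\kappa\rfloor\}$ and run Algorithm 1.

*Step 1: the pairing.* König's theorem [22, Thm. 2.1.1] states that, in a bipartite graph, a maximum matching and a minimum vertex cover have the same size. Hence every node of $\mathcal U$ is matched, and its partner lies outside $\mathcal U$. So $\pi$ is an injection into $\mathcal V\setminus\mathcal U$, and $\pi(z)$ is adjacent to $z$. Column $z$ of $E$ is supported in $\mathcal B(z,1)$, so $J$ is $2$-local.

Define
$$
(Xx)_z=\Delta_z^{1/2}x_z,\qquad (Yx)_z=\Delta_{\pi(z)}^{1/2}(x-\Pi x)_{\pi(z)} .
$$
We have $\Pi^2=\Pi$, and $\Pi e_i=0$ for $i\notin\mathcal U$. Therefore (9) holds, and $EX=\Pi$.

*Step 2: energy estimates.* For $i\notin\mathcal U$, every crossing edge at $i$ ends in $\mathcal U$, so $\omega_i\ge\Delta_i/3$. Apply Jensen's inequality with weights $A_{iz}/\omega_i$ at the values $x_z$ and weight $\gamma/\omega_i$ at the value $0$. This gives
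$$
\omega_i(x-\Pi x)_i^2\le\gamma x_i^2+\sum_{z\in\mathcal U}A_{iz}(x_i-x_z)^2,\qquad
\omega_i(\Pi x)_i^2\le\sum_{z\in\mathcal U}A_{iz}x_z^2 .
$$
Summing over $i\notin\mathcal U$, with $\|x\|_\Delta^2=x^\top\Delta x$, we obtain
$$
\|WYx\|_\Delta=\|Yx\|_2\le\|x-\Pi x\|_\Delta\le\sqrt3\|x\|_Q,\qquad \|\Pi x\|_\Delta\le2\|Xx\|_2 . \tag{16}
$$
In particular, $\|\Delta^{1/2}E\|_2\le2$ and $\|\Delta^{1/2}W\|_2=1$, so $\|\Delta^{1/2}J\Delta^{1/2}\|_2\le4$.

*Step 3: using the remaining hops.* Since $Q\preceq2\Delta$ and $\Delta\preceq I$, the matrix $\bar Q=\frac12\Delta^{-1/2}Q\Delta^{-1/2}$ has its spectrum in $[\gamma/2,1]$. Put
$$
\Gamma=\Delta^{-1/2}h_m(\bar Q)\Delta^{1/2},\qquad
\hat Q=\Gamma^\top Q\Gamma=2\Delta^{1/2}\bar Q\,h_m(\bar Q)^2\Delta^{1/2}.
$$
By Lemma 3, $\Gamma$ is invertible and
$$
Q\preceq\hat Q,\qquad \frac{\varepsilon^2}{25}\Delta\preceq\hat Q\preceq8\Delta . \tag{17}
$$
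Let $B=\frac12\Delta^{-1}\preceq4\hat Q^{-1}$, and use the rate operator
$$
M=\Gamma(J+\varepsilon B)\Gamma^\top .
$$
It is $2m$-local, and its symmetric part is $C=\varepsilon\Gamma B\Gamma^\top$. Moreover, $MQ=\Gamma(J+\varepsilon B)\hat Q\,\Gamma^{-1}$ and $\|\Gamma x\|_Q=\|x\|_{\hat Q}$. Up to this isometry, the second phase is the dynamics of Lemma 5.

By (16) and (17),
$$
\|Xx\|_2\le\frac5\varepsilon\|x\|_{\hat Q},\qquad \|Yx\|_2\le\sqrt3\|x\|_{\hat Q},\qquad
\bigl\|B^{-1/2}(x-EXx+WYx)\bigr\|_2\le2\sqrt6\|x\|_{\hat Q}.
$$
Thus (14) holds with $\beta=9$.

*Step 4: stiffness.* By (17), $\|MQ\|_Q\le8(4+\frac12)=36$ and $\|\tilde C\|_2\le4\varepsilon$. By (15),
$$
\|C\Sigma_s^{-1}\|_Q=\|\tilde C\tilde\Sigma_s^{-1}\|_2\le100,
$$
and the same bound holds with $R_s$. Hence (13) gives $S=O(1/\varepsilon+\log\kappa)=O(\sqrt\kappa/K+\log\kappa)$.

***Part (b).*** Use the same process with $m=1$, so that $\Gamma=I$ and $\varepsilon=\kappa^{-1/2}$. Write
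$$
MQ=\Delta^{-1/2}\,(\Delta^{1/2}M\Delta^{1/2})\,(\Delta^{-1/2}Q^{1/2})\,Q^{1/2},
$$
$$
C\Sigma_s^{-1}=\tfrac\varepsilon2\,\Delta^{-1/2}\,(\Delta^{-1/2}Q^{1/2})\,\tilde\Sigma_s^{-1}Q^{1/2}.
$$
We have $\|\Delta^{-1/2}Q^{1/2}\|_2\le\sqrt2$. By Step 2 and (15), both matrices have Euclidean norm $O(\Delta_{\min}^{-1/2})$, and so does $CR_s^{-1}$. Finally, $1=\|Q\|_2\le2\Delta_{\max}$ gives $\Delta_{\min}^{-1}\le2d_{\max}/d_{\min}$. The claim follows from (13).

***Part (c).*** Applying (7) with $r=1$ and $x=e_i$ gives $d_i\ge1/(2\alpha)$, and $d_i\le\|Q\|_2=1$. Part (b) therefore settles $K<18$. For $K\ge18$, take $m=\min\{\lfloor K/18\rfloor,\lfloor\sqrt\kappa\rfloor\}$. Note that $\gamma\le m^{-2}$.

*Step 1: smooth positions and momenta.* Choose a maximal set of centers at pairwise distances greater than $14m$, and assign each node to a nearest center. The resulting cells satisfy
$$
\mathcal B(z,7m)\subset\mathcal S_z\subset\mathcal B(z,14m).
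$$
For each center $z$, choose a node $z'$ at distance $5m$ from it. One exists because the diameter is at least $10m$.

Let $F=\phi_m(L)$ and $a_z=m|\mathcal S_z|^{-1/2}$. Define
$$
Ee_z=a_zF\mathbf 1_{\mathcal S_z},\qquad We_z=a_zF\mathbf 1_{\mathcal B(z,2m)},
$$
$$
(Xx)_z=a_z^{-1}\operatorname{avg}_{\mathcal B(z',m)}x,\qquad
(Yx)_z=a_z^{-1}\bigl(\operatorname{avg}_{\mathcal B(z,m)}x-\operatorname{avg}_{\mathcal B(z',m)}x\bigr).
$$
The filter $F$ is $m$-local and $F\mathbf 1=\mathbf 1$. Hence $(Fg)_i=g_i$ whenever $g$ is constant on $\mathcal B(i,m)$. It follows that:

- $Ee_z$ equals $a_z$ on both $\mathcal B(z,m)$ and $\mathcal B(z',m)$;
- $We_z$ equals $a_z$ on $\mathcal B(z,m)$ and $0$ on $\mathcal B(z',m)$;
- the columns belonging to other centers vanish on both balls.

This proves (9). We also have $EX\mathbf 1=\mathbf 1$ and $Y\mathbf 1=0$.

Use $M=J+\varepsilon B$ with $B=h_m(Q)^2$, and take $\hat Q=Q$. Column $z$ of $E$ is supported in $\mathcal B(z,15m)$, and that of $W$ in $\mathcal B(z,3m)$. So $M$ is $18m$-local.

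*Step 2: verifying (14).* Lemma 3 gives $\|F\|_2\le1$ and $\|LF\|_2\le m^{-2}$. It also gives
$$
B\preceq4Q^{-1},\qquad \|B\|_2\le m^2,\qquad B^{-1}\preceq25(m^{-2}I+Q).
$$
The cells are disjoint. By doubling, $|\mathcal S_z|$ is comparable to the sizes of both averaging balls, which lie in $\mathcal S_z$. Therefore
$$
\|E\|_2,\ \|W\|_2\le m,\qquad
\|LE\|_2,\ \|LW\|_2,\ \|QE\|_2,\ \|QW\|_2\le\frac2m,\qquad
\|X\|_2,\ \|Y\|_2\lesssim\frac1m . \tag{18}
$$
Put $G_\pm=EX\pm WY$ and $y=x-G_-x$. The matrices $Y$ (padded with zero rows), $I-G_-$ and $LG_\pm$ are $O(m)$-local and annihilate $\mathbf 1$. By (18), their norms are $O(1/m)$, $O(1)$ and $O(1/m^2)$, respectively. Lemma 2(i) gives
$$
\|Yx\|_2\lesssim\|x\|_Q,\qquad \|y\|_2\lesssim m\|x\|_Q,\qquad \|QG_\pm x\|_2\lesssim\|x\|_Q/m . \tag{19}
$$
For the last bound we also used $\gamma\|G_\pm x\|_2\lesssim\sqrt\gamma\,\|x\|_Q\le\|x\|_Q/m$.

Since $\|Xx\|_2\lesssim\|x\|_2/m\le\|x\|_Q/\varepsilon$, the first condition in (14) holds. Next, (19) gives
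$$
\|y\|_Q^2=\langle y,Qx\rangle-\langle y,QG_-x\rangle\le\|y\|_Q\|x\|_Q+O(\|x\|_Q^2),
$$
so $\|y\|_Q\lesssim\|x\|_Q$. Hence
$$
\|B^{-1/2}y\|_2^2\le25\bigl(m^{-2}\|y\|_2^2+\|y\|_Q^2\bigr)\lesssim\|x\|_Q^2 ,
$$
and (14) holds with $\beta=O(1)$.

*Step 3: the surviving signal stays smooth.* Fix $x$ with $\|x\|_Q=1$ and let $x_s=H_sx$, so that $\|x_s\|_Q\le1$. Lemma 4 gives $\|Qx_{s_1}\|_2\le1/m$. Put $u_s=Q(I-G_+)x_s$. By (19), $\|u_s-Qx_s\|_2\lesssim1/m$.

By (9), $(I-G_+)J=0$. Therefore, on $[s_1,s_2]$,
$$
\dot u_s=-\varepsilon\,(QB-QG_+B)\,Qx_s .
$$
Here $\|QB\|_2\le4$, and $\|QG_+\|_2\|B\|_2=O(1)$ by (18). Thus $\|\dot u_s\|_2\lesssim\varepsilon(\|u_s\|_2+1/m)$. Since $s_2-s_1=O(1/\varepsilon)$, Grönwall's inequality gives $\|Qx_s\|_2\lesssim1/m$. Equivalently,
$$
\|Q^{1/2}\tilde H_s\|_2\lesssim1/m\qquad\text{for }s\in[s_1,s_2]. \tag{20}
$$

*Step 4: stiffness.* By (10) and (15), $\tilde\Sigma_s^{-1}-I\preceq(25/\varepsilon)\tilde H_s\tilde H_s^\top$. With (5) and (20), this yields
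$$
0\preceq R_s^{-1}-Q\preceq\Sigma_s^{-1}-Q\preceq O\Bigl(\frac1{\varepsilon m^2}\Bigr)I .
$$
Since $C=\varepsilon B$, we have $\|C\|_2\le\varepsilon m^2$ and $\|CQ\|_2\le4$. Hence $\|C\Sigma_s^{-1}\|_2$ and $\|CR_s^{-1}\|_2$ are $O(1)$. By (18), $\|JQ\|_2\le4$, so $\|MQ\|_2\le8$. Now (13) gives $S=O(1/\varepsilon+\log\kappa)=O(\sqrt\kappa/K+\log\kappa)$. ∎

## Appendix C: Proofs of the Lemmas

**Proof of Lemma 1.** By (4) and (10), the singular values of $\tilde H_{t_0}$ are at least $\sqrt{1-\delta}$, and those of $\tilde H_T$ are at most $\sqrt\delta$. So $U=U(T,t_0)=\tilde H_T\tilde H_{t_0}^{-1}$ satisfies $\|U\|_2\le\sqrt{\delta/(1-\delta)}\le\frac12$. Consider the identities
$$
v-Uv=\int U(T,t)\tilde M_tv\,dt,\qquad v-U^\top v=\int U(t,t_0)^\top\tilde M_t^\top v\,dt .
$$
Their left sides have norm at least $\frac12$, and the propagators are contractions. This proves the first two bounds.

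If $\tilde M_t$ is symmetric, put $y_t=U(t,t_0)v$. Then
$$
\tfrac d{dt}\|y_t-v\|_2^2=-2\bigl(y_t-\tfrac v2\bigr)^\top\tilde M_t\bigl(y_t-\tfrac v2\bigr)+\tfrac12v^\top\tilde M_tv\le\tfrac12v^\top\tilde M_tv .
$$
Integrating and using $\|y_T-v\|_2^2\ge\frac14$ proves the third. ∎

**Proof of Lemma 2.** Choose a maximal set of centers at pairwise distances greater than $2r$, and partition the nodes into cells $\mathcal S_z\subset\mathcal B(z,2r)$. The balls $\mathcal B(z,r)$ are disjoint. By doubling, each node is within distance $6r$ of only $O(1)$ centers.

*(i)* On $\mathcal S_z$, the vector $Gx$ depends only on the values of $x$ in $\mathcal B(z,3r)$, and it does not change when a constant is subtracted from $x$. By (7),
$$
\sum_{i\in\mathcal S_z}(Gx)_i^2\le9\alpha r^2\|G\|_2^2\sum_{\{j,l\}\subset\mathcal B(z,6r)}A_{jl}(x_j-x_l)^2 .
$$
Summing over $z$ counts each edge $O(1)$ times, which proves the claim.

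*(ii)* Let $x^z$ be the restriction of $x$ to $\mathcal S_z$. The cross term $(x^z)^\top Bx^{\bar z}$ vanishes unless $z$ and $\bar z$ are within distance $5r$. Since $B\succeq0$, Cauchy–Schwarz gives
$$
x^\top Bx\lesssim\sum_z(x^z)^\top Bx^z .
$$
It therefore suffices to show $u^\top Bu\lesssim br^2\|u\|_2^2$ for $u$ supported in a ball $\mathcal B(z,2r)$.

Since the diameter is at least $12r$, some node $z'$ lies at distance $6r$ from $z$. Let $u'$ be constant on $\mathcal B(z',2r)$ and zero elsewhere, with the same sum as $u$. Because $\mathcal B(z,2r)\subset\mathcal B(z',8r)$, Cauchy–Schwarz and doubling give $\|u'\|_2\le\alpha\|u\|_2$.

The supports of $u$ and $u'$ are more than $r$ hops apart, so $u^\top Bu'=0$. With $g=u-u'$, it follows that
$$
u^\top Bu\le g^\top Bg\le b\,g^\top Q^{-1}g .
$$
The vector $g$ has zero sum and is supported in $\mathcal B(z,8r)$. By (7), $\langle g,x\rangle^2\le64\alpha r^2\|g\|_2^2\|x\|_Q^2$ for all $x$. Taking $x=Q^{-1}g$ gives
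$$
g^\top Q^{-1}g\le64\alpha r^2\|g\|_2^2\lesssim r^2\|u\|_2^2 .\qquad∎
$$

**Proof of Lemma 3.** Write $\lambda=\sin^2\theta$ with $\theta\in(0,\pi/2]$. Then
$$
\phi_j(\lambda)=\Bigl(\frac{\sin j\theta}{j\sin\theta}\Bigr)^2 .
$$
This gives the bounds on $\phi_j$, the limit $\phi_j(0)=1$, and $1=\phi_1\le h_m\le m$. Also,
$$
h_m(\lambda)\le\int_0^\infty\min\{1,(s^2\lambda)^{-1}\}\,ds=2\lambda^{-1/2}.
$$
If $j\le\lambda^{-1/2}$, then $j\theta\le\frac\pi2j\sin\theta\le\frac\pi2$, so $\phi_j(\lambda)\ge4/\pi^2$. At least $\frac12\min\{m,\lambda^{-1/2}\}$ indices $j\le m$ have this property, and $2/\pi^2>1/5$. ∎

**Proof of Lemma 4.** For an eigenvalue $\lambda$ of $Q$, put $\mu=\lambda h_m(\lambda)^2$. By Lemma 3,
$$
\frac{\varepsilon^2}{25}\le\frac{\min\{1,m^2\lambda\}}{25}\le\mu\le4 .
$$
The corresponding eigenvalue of $\tilde H_s=H_s$ is $e^{-s\mu}$, which gives the bound on $\|\tilde H_s\|_2$. The eigenvalue of $\Sigma_s$ is $(1-e^{-2s\mu})/\lambda\in(0,2sm^2]$, which gives the claim at $s_0$.

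The eigenvalue of $C\Sigma_s^{-1}$ is
$$
\frac{\mu}{1-e^{-2s\mu}}\le\mu+\frac1{2s}\le4+\frac1{2s}.
$$
In the Gaussian class, $R_s$ commutes with $Q$, so $0\preceq CR_s^{-1}\preceq C\Sigma_s^{-1}$. These matrices and $MQ$ commute with $Q$, so their two norms agree. By (3) and (5), $\|Z_s\|\le4+4(4+\frac1{2s})=20+2/s$.

Finally, let $s\ge25\log m$. If $\lambda\le m^{-2}$, then $\sqrt\lambda\,e^{-s\mu}\le1/m$. Otherwise $\mu\ge1/25$, and $\sqrt\lambda\,e^{-s\mu}\le e^{-s/25}\le1/m$. ∎

**Proof of Lemma 5.** Put
$$
a=\|x\|_{\hat Q},\qquad b=\|B^{1/2}\hat Qx\|_2,\qquad \Phi=\langle Xx,Yx\rangle,\qquad u=B\hat Qx .
$$
Since $J$ is antisymmetric, $\frac d{ds}a^2=-2\varepsilon b^2$. Since $B\preceq4\hat Q^{-1}$, we have $\|u\|_{\hat Q}\le2b$.

By (9), $XJ=-W^\top$ and $YJ=E^\top$. Hence
$$
\dot\Phi=-a^2+\langle x-EXx+WYx,\hat Qx\rangle-\varepsilon\bigl(\langle Xu,Yx\rangle+\langle Xx,Yu\rangle\bigr).
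$$
The second term is at most $\beta ab$ by (14). The expression in parentheses is twice the symmetric bilinear form associated with $\Phi$. By (14), that form has norm at most $\beta/\varepsilon$ with respect to $\|\cdot\|_{\hat Q}$, so the last term is at most $4\beta ab$. Therefore
$$
\dot\Phi\le-a^2+5\beta ab\le-\tfrac12a^2+\tfrac{25}2\beta^2b^2 .
$$
Let $V=a^2+\frac{4\varepsilon}{25\beta^2}\Phi$. By (14) and $\beta\ge1$, we have $\frac{21}{25}a^2\le V\le\frac{29}{25}a^2$. The terms in $b^2$ cancel in $\dot V$, so
$$
\dot V\le-\frac{2\varepsilon}{25\beta^2}a^2\le-\frac{2\varepsilon}{29\beta^2}V .
$$
The claim follows because $29/21<2$ and $2/29>1/15$. ∎
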